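# The Cost of Decentralized Restarts in Majorization Minimization for Distributed Pose Graph Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the restart tests with which the accelerated majorization minimization methods of Fan and Murphey guarantee convergence for distributed pose graph optimization (PGO) without a master node. Let $\chi$ be the condition number that governs the unaccelerated method. Let $\eta\in[0,1]$ be the averaging parameter of the test, and let $\sigma$ be the relative size of the Lagrange multipliers at the solution, which is zero for noise-free measurements. We consider planar PGO near a nondegenerate minimizer, and methods that pass the test, use momentum coefficients in $[0,1]$ and solve their subproblems to criticality. For large $\chi$ and small $\epsilon$, we prove that the best such method needs $\Theta\big(((\eta+\sigma)\chi+\sqrt\chi)\log(1/\epsilon)\big)$ iterations in the worst case to reach relative accuracy $\epsilon$. The original method has $\eta=1$, so its worst case is of the same order as without acceleration. At any fixed $\sigma>0$, the same is true for every choice of $\eta$. The term $\sigma\chi$ disappears if a master node pools the tests. The lower bounds also hold from the exact chordal initialization.

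## I. Introduction

In distributed pose graph optimization (PGO), a team of robots estimates its poses from noisy relative measurements, and each robot talks only to its neighbors. An iteration costs a round of communication, which makes Nesterov's momentum [7] attractive. Since PGO is nonconvex, momentum is usually safeguarded by an adaptive restart [8]. No robot can evaluate the objective, so the decision to restart has to be made from local information.

Fan and Murphey [1] proposed a majorization minimization method, MM-PGO, and an accelerated version, AMM-PGO, in which a robot restarts when its own surrogate would increase. Their later method AMM-PGO$^\#$ [2] relaxes this test with a moving average of Zhang–Hager type [9] with a parameter $\eta$. The relaxed test has been carried over to bundle adjustment [3], and the method remains a leading baseline [6]. These papers prove convergence to critical points, but for the nonconvex problem they demonstrate the speedup only by experiment. Other solvers use block coordinate descent [4], overlapping domains [5] or damped Riemannian dynamics [6]. We know of no earlier lower bound for the restart tests of [1]–[3].

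In this paper, we determine how much acceleration these tests permit. Consider planar instances near a nondegenerate minimizer with condition number at most $\chi$ and *stress* at most $\sigma$, both defined in Section III. MM-PGO reaches relative accuracy $\epsilon$ in $O(\chi\log(1/\epsilon))$ iterations. Suppose that the subproblems are solved to criticality, and that the momentum coefficients are chosen in $[0,1]$ in the best way that passes the test. For large $\chi$ and small $\epsilon$, we show that the worst-case number of iterations is

$$\Theta\Big(\big(\eta\chi+\sigma\chi+\sqrt\chi\big)\log\frac1\epsilon\Big).\tag{1}$$

The terms $\eta\chi$ and $\sqrt\chi$ are lower bounds for *every* sequence that passes the test, even one computed with knowledge of the solution. The test of [1] is the case $\eta=1$, so no method that keeps it improves the worst-case order of MM-PGO. One might hope to recover the accelerated rate by taking $\eta$ small. The term $\sigma\chi$ shows that measurement noise prevents this for momentum methods, even at $\eta=0$. A master node that sums the tests removes this term.

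The closest lower bound that we know is due to Olshevsky and Tsitsiklis [10], who prove that averaging on a line of $n$ agents takes $\Omega(n^2\log(1/\epsilon))$ rounds if the updates are smooth and memoryless. Restarted momentum is neither. The bounds of Nesterov [7] and Scaman et al. [11] allow memory, but they scale with the square root of the condition number and cannot detect a loss of acceleration. Our proof borrows two classical ideas: sufficient decrease bounds the sum of squared steps [12], and exponentially weighted energies bound the speed of diffusion, as in the Davies–Gaffney estimate [13]. The main new step is to show that noise moves the budget for restart tests from some robots to others, which limits momentum in the same way as friction.

The paper proceeds as follows. Section II fixes notation, and Section III formulates the problem. Section IV derives an energy balance for the restart test. Sections V and VI present the lower and upper bounds, and Section VII concludes. The proofs are in the appendices.

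## II. Notation

$SO(d)$ is the special orthogonal group, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product. For a symmetric matrix $Q$, possibly indefinite, we write $\langle X,Y\rangle_Q\triangleq\mathrm{trace}(XQY^\top)$ and $\|X\|_Q^2\triangleq\langle X,X\rangle_Q$. The Euclidean gradient is $\nabla$. The block of $X$ that belongs to node $\alpha$ is $X^\alpha$, and we pad it with zeros when needed.

For $d=2$, we identify a translation with a complex number $t$, and a rotation with a unit complex number $z$. Then $\langle x,y\rangle=\mathrm{Re}(x\bar y)$ for complex numbers, and $\|R-R'\|^2=2|z-z'|^2$ for rotations. The imaginary unit is $\mathrm i$.

## III. Problem Formulation

### A. Distributed PGO and Its Majorization

The poses $(t_i,R_i)\in\mathbb R^d\times SO(d)$ are partitioned among nodes $\alpha=1,\dots,A$ with $A\ge2$. They are stacked as $X=[X^1\cdots X^A]\in\mathcal X=\mathcal X^1\times\cdots\times\mathcal X^A$. The pose graph is connected. A measurement $e$ from pose $i$ to pose $j$, with value $(\tilde t_e,\tilde R_e)$ and weights $\kappa_e,\tau_e>0$, has two *ends*

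$$B_e(X)\triangleq\big[\sqrt{\kappa_e}R_i\tilde R_e\ \ \ \sqrt{\tau_e}(R_i\tilde t_e+t_i)\big],\qquad C_e(X)\triangleq\big[\sqrt{\kappa_e}R_j\ \ \ \sqrt{\tau_e}t_j\big].\tag{2}$$

Both are linear in $X$. Distributed PGO minimizes over $\mathcal X$ the objective

$$F(X)\triangleq\tfrac12\sum_e\|B_e(X)-C_e(X)\|^2=\tfrac12\|X\|_M^2.\tag{3}$$

Let $\mathcal I^\alpha$ be the set of inter-node measurements at node $\alpha$. For $e\in\mathcal I^\alpha$, let $B_e^\alpha$ be the end that belongs to $\alpha$, and let $P_e\triangleq(B_e+C_e)/2$ be the midpoint. Let $F^{\alpha\alpha}$ be the part of (3) that lies within node $\alpha$. For a proximal weight $\xi\ge0$, the surrogate of [1] is

$$G^\alpha(X^\alpha|Y)\triangleq F^{\alpha\alpha}(X)+\sum_{e\in\mathcal I^\alpha}\|B_e^\alpha(X)-P_e(Y)\|^2+\frac\xi2\|X^\alpha-Y^\alpha\|^2.\tag{4}$$

Define $K^\alpha$ and a matrix $D\succeq0$ by

$$K^\alpha(V)\triangleq\sum_{e\in\mathcal I^\alpha}\|P_e(V)\|^2+\frac\xi2\|V^\alpha\|^2,\qquad\tfrac12\|V\|_D^2\triangleq\sum_\alpha K^\alpha(V).\tag{5}$$

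The parallelogram law gives

$$G(X|Y)\triangleq\sum_\alpha G^\alpha(X^\alpha|Y)=F(X)+\tfrac12\|X-Y\|_D^2.\tag{6}$$

The Hessian $\Gamma\triangleq M+D$ of $G$ is block diagonal, and

$$\tfrac12\|V^\alpha\|_\Gamma^2=F^{\alpha\alpha}(V)+\sum_{e\in\mathcal I^\alpha}\|B_e^\alpha(V)\|^2+\frac\xi2\|V^\alpha\|^2.\tag{7}$$

Since the pose graph is connected, $\Gamma\succ0$.

### B. The Restart Test

For a finite or infinite sequence $X^{(k)}\in\mathcal X$, put $V^{(k)}\triangleq X^{(k)}-X^{(k-1)}$ with $V^{(0)}\triangleq0$. Put $K^{\alpha(k)}\triangleq K^\alpha(V^{(k)})$ and

$$\overline G^{\alpha(k)}\triangleq G^\alpha(X^{\alpha(k)}|X^{(k)}),\qquad U^{\alpha(k)}\triangleq G^\alpha(X^{\alpha(k+1)}|X^{(k)})-\overline G^{\alpha(k)}.\tag{8}$$

For $\eta\in[0,1]$, we call the sequence **$\eta$-admissible** if, for all $\alpha$ and $k$,

$$U^{\alpha(k)}\le c^{\alpha(k)},\qquad\text{where}\quad c^{\alpha(0)}\triangleq0,\quad c^{\alpha(k+1)}\triangleq(1-\eta)\big(c^{\alpha(k)}-U^{\alpha(k)}+K^{\alpha(k+1)}\big).\tag{9}$$

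We refer to $c^{\alpha(k)}$ as the *credit* of node $\alpha$.

For $\eta=1$, (9) reads $U^{\alpha(k)}\le0$, which is the test of AMM-PGO [1, Algorithm 2]. The scheme of [2], also written out in [3, Eqs. (27)–(31)], maintains

$$F^{\alpha(k+1)}=F^{\alpha(k)}+U^{\alpha(k)}-K^{\alpha(k+1)},\qquad\overline F^{\alpha(k+1)}=(1-\eta)\overline F^{\alpha(k)}+\eta F^{\alpha(k+1)},$$

starting from $\overline F^{\alpha(0)}=F^{\alpha(0)}$. It enforces $F^{\alpha(k)}+U^{\alpha(k)}\le\overline F^{\alpha(k)}$, which is (9) with $c^{\alpha(k)}=\overline F^{\alpha(k)}-F^{\alpha(k)}$. In both methods a rejected step is replaced by one that passes. Hence the iterates of AMM-PGO, and of AMM-PGO$^\#$ with the quadratic loss (3), are admissible.

We call $\{X^{(k)}\}$ a **momentum sequence** if for each $k$ there are numbers $\gamma^\alpha,\nu^\alpha\in[0,1]$ such that each $X^{\alpha(k+1)}$ is a critical point on $\mathcal X^\alpha$ of

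$$G^\alpha\big(\,\cdot\,\big|\,X^{(k)}+\nu^\alpha Z\big),\qquad Z\triangleq\big[\gamma^1V^{1(k)}\ \cdots\ \gamma^AV^{A(k)}\big].\tag{10}$$

The coefficients may depend on $k$ and on the whole instance. In AMM-PGO, each node applies its own coefficient $\nu^\alpha$ to all steps, so every $\gamma^\alpha$ is $1$. Its iterates form a momentum sequence under Assumptions 1 and 2 of [1]. In [2], the nodes exchange extrapolated poses, which corresponds to general $\gamma^\alpha$ and $\nu^\alpha=1$. A restart is $\nu^\alpha=0$.

### C. The Condition Number and the Stress

A point $X\in\mathcal X$ is critical for a function $f$ if and only if $\nabla f(X)=X\Lambda$. Here the *multiplier* $\Lambda$ is block diagonal, with zeros at the translations and a symmetric $d\times d$ block at each rotation. Orthogonality gives $\langle X\Lambda,X'-X\rangle=-\frac12\|X'-X\|_\Lambda^2$ for all $X'\in\mathcal X$. If $f$ is quadratic with Hessian $Q$, it follows that

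$$f(X')-f(X)=\tfrac12\|X'-X\|^2_{Q-\Lambda},\qquad X'\in\mathcal X.\tag{11}$$

This identity also underlies the optimality certificate of [14].

Let $X^*$ be a local minimizer of $F$ with value $F^*$, multiplier $\Lambda^*$ and tangent space $\mathcal T$. The Riemannian Hessian is the form $H\triangleq M-\Lambda^*$ on $\mathcal T$. We call $X^*$ **nondegenerate** if the kernel of $H$ on $\mathcal T$ consists of the infinitesimal rigid motions, and $H+D=\Gamma-\Lambda^*$ is positive definite on $\mathcal T$. We associate two numbers with such a minimizer.

- The **condition number** is the reciprocal of the smallest positive eigenvalue of $H$ relative to $H+D$ on $\mathcal T$. If it equals $\chi$, the slowest mode of MM-PGO contracts by $1-1/\chi$ per iteration.
- The **stress** is the least $\sigma\ge0$ with $\|V\|_{\Lambda^*}^2\le\sigma\|V\|_\Gamma^2$ on $\mathcal T$. It is less than $1$, and it is $0$ if all residuals vanish at $X^*$.

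An iterate has **accuracy $\epsilon$** if

$$F(X^{(k)})-F^*\le\epsilon\big(F(X^{(0)})-F^*\big).\tag{12}$$

## IV. The Energy Balance of the Restart Test

It helps to regard $\overline G^{\alpha(k)}$ as the potential energy of node $\alpha$, and $K^{\alpha(k)}$ as its kinetic energy. Define its *savings*, and the *flux* through a measurement $e$ between $\alpha$ and $\beta$, by

$$S^{\alpha(k)}\triangleq\sum_{j=0}^{k-1}\big(K^{\alpha(j)}-U^{\alpha(j)}\big),\qquad J_e^{\alpha(j)}\triangleq\big\langle B_e^\alpha(X^{(j)})-B_e^\beta(X^{(j)}),\,P_e(V^{(j)})\big\rangle=-J_e^{\beta(j)}.$$

**Proposition 1.** For every sequence in $\mathcal X$, the following hold.

1. $\overline G^{\alpha(k)}+K^{\alpha(k)}+S^{\alpha(k)}=\overline G^{\alpha(0)}-\sum_{j=1}^k\sum_{e\in\mathcal I^\alpha}J_e^{\alpha(j)}$.
2. If the sequence is $\eta$-admissible, then $S^{\alpha(k)}\ge\eta\sum_{j<k}K^{\alpha(j)}\ge0$.
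3. If the sequence is $\eta$-admissible, then $F(X^{(k)})+\frac12\|V^{(k)}\|_D^2+\frac\eta2\sum_{j<k}\|V^{(j)}\|_D^2\le F(X^{(0)})$.

*Proof.* See Appendix A.

Thus the test dissipates at least a fraction $\eta$ of the kinetic energy in each iteration. For $\eta=1$, this is related to the familiar limit of two on overrelaxing a majorization step [15]. It already has a strong consequence on a simple instance.

**Proposition 2.** Consider $3h+1$ planar poses on a path, one per node, with unit weights and measurements $(\tilde t,\tilde R)=(1,1)$ from each pose to the next. Start from the arc $z_j=e^{\mathrm ij\omega}$, $t_{j+1}=t_j+z_j$, where $0<\omega\le1/h$. For every $\xi\ge0$, an $\eta$-admissible sequence needs at least $\eta h^4/36$ iterations to reach accuracy $1/150$.

*Proof.* See Appendix B.

For a noise-free convoy of 301 robots, AMM-PGO therefore needs more than $2.7$ million iterations from this initial guess.

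Proposition 1(2) gives no dissipation at $\eta=0$. For momentum sequences, however, there is a second bound on the savings that does not involve $\eta$. Let $\Lambda^{(k+1)}$ collect the multipliers of the subproblems (10).

**Proposition 3.** Let $\pi^\alpha>0$ be numbers whose ratio between neighboring nodes is at most $3$. Every momentum sequence satisfies

$$\sum_\alpha\pi^\alpha S^{\alpha(k)}\ge\sum_{j=1}^k\Big[\sum_e\frac{\pi^\alpha+\pi^\beta}{42}\big\|B_e^\alpha(V^{(j)})-B_e^\beta(V^{(j)})\big\|^2-\frac12\sum_\alpha\pi^\alpha\|V^{\alpha(j)}\|^2_{\Lambda^{(j)}}\Big],\tag{13}$$

where $e$ runs over the inter-node measurements, and $\alpha,\beta$ in that sum are the two nodes of $e$.

*Proof.* See Appendix C.

The last term explains the effect of noise. When the estimates rotate, nodes with negative multipliers gain savings, and nodes with positive multipliers lose them. These changes can cancel in the total, which is all that a master node would check. The local test forbids negative savings at every node, so the gains of one node cannot cover the losses of another.

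## V. The Lower Bound for Distributed PGO

All the lower bounds in this section come from one family of planar instances. Its parameters are integers $L,m\ge1$, a translation bias $s\in[0,1/100]$ and a small rotation bias $\phi\ge0$.

Put $N\triangleq(m+1)L$. There are poses $i=-N,\dots,N$, one per node. For $-N\le i<N$, *link* $i$ consists of the two measurements

$$i\to i+1:\ (\tilde t,\tilde R)=(\ell_i,\,e^{\mathrm i\phi_i}),\qquad\quad i+1\to i:\ (\tilde t,\tilde R)=(\ell_{i+1},\,e^{-\mathrm i\phi_i}).\tag{14}$$

Here $\ell_i\triangleq(-1)^i+s$, while $\phi_i\triangleq\phi$ for $0\le i<L$ and $\phi_i\triangleq0$ otherwise. Both measurements have weights $\kappa=\tau=w_i\triangleq e^{-i/L}$, up to a common factor.

In words, the true poses alternate between two points at unit distance, and every translation measurement has the same offset $s$. The offset produces multipliers of alternating sign.

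**Proposition 4.** There are absolute constants $c_0,\chi_0>0$ with the following property. Let $\chi\ge\chi_0$, $\sigma\in(0,1]$, $\xi\ge0$ and $0<\epsilon\le1/150$. There exist two instances (14), each having a nondegenerate global minimizer $X^*$ with condition number at most $\chi$ and stress at most $\sigma$. Each has initial guesses arbitrarily close to $X^*$ for which the following hold for every $\eta\in[0,1]$.

1. The first instance is noise-free, and every $\eta$-admissible sequence needs at least $c_0(\eta\chi+\sqrt\chi)\ln(1/\epsilon)$ iterations to reach accuracy $\epsilon$.
2. On the second instance, every $\eta$-admissible momentum sequence needs at least $c_0\,\sigma\chi\ln(1/\epsilon)$ iterations to reach accuracy $\epsilon$.
3. After an arbitrarily small change of the rotation measurements, which preserves the bounds $\chi$ and $\sigma$, both lower bounds hold with $X^{(0)}$ the exact chordal initialization.

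*Proof.* See Appendix D.

The instances have $O(\sqrt\chi\log(1/\epsilon))$ poses, and their weights lie within a factor $\epsilon^{-2}$ of one another. If $\xi>0$, the common factor of the weights is taken large compared with $\xi$. AMM-PGO$^\#$ also has a fallback step with a larger proximal weight. The remark at the end of Appendix D shows that part 2 covers this step as well.

## VI. The Matching Upper Bound for Distributed PGO

We now show that a constant momentum, chosen just small enough never to trigger a restart, attains the lower bound. This section applies in any dimension $d$.

> **Algorithm 1: The Constant Momentum Method**
>
> **Input:** $X^{(0)}\in\mathcal X$ and $\delta\in(0,1]$.
>
> For $k=0,1,2,\dots$, each node $\alpha$:
> 1. sets $Y^{\alpha(k)}\leftarrow X^{\alpha(k)}+(1-\delta)V^{\alpha(k)}$ and exchanges poses with its neighbors;
> 2. sets $X^{\alpha(k+1)}$ to the local minimizer of $G^\alpha(\cdot|Y^{(k)})$ on $\mathcal X^\alpha$ nearest to $X^{\alpha(k)}$.

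We also consider the *pooled test* $\sum_\alpha U^{\alpha(k)}\le\sum_\alpha c^{\alpha(k)}$, which a master node could evaluate.

**Proposition 5.** Let $X^*$ be a nondegenerate local minimizer with condition number at most $\chi$ and stress at most $\sigma$. Let $\eta\in[0,1]$, $\epsilon\in(0,1)$ and $\chi^{-1/2}\le\delta\le1$, and put $k\triangleq\lceil6\delta\chi\rceil\lceil\log_2(2/\epsilon)\rceil$. For all $X^{(0)}$ in some neighborhood of $X^*$, the first $k$ iterations of Algorithm 1 are well defined, and the following hold.

1. $X^{(k)}$ has accuracy $\epsilon$.
2. If $\delta=\min\{1,\eta+\sigma+\chi^{-1/2}\}$, then $X^{(0)},\dots,X^{(k)}$ is an $\eta$-admissible momentum sequence.
3. If $\delta=\min\{1,\eta+\chi^{-1/2}\}$, then $X^{(0)},\dots,X^{(k)}$ passes the pooled test.

*Proof.* See Appendix E.

Propositions 4 and 5 together prove (1), and the case $\delta=1$ gives the bound for MM-PGO. They also separate the local test from the pooled test. On the second instance of Proposition 4, with $\eta\le\chi^{-1/2}$ and an initial guess close enough to $X^*$, the pooled test allows $O(\sqrt\chi\log(1/\epsilon))$ iterations. With the local test, every momentum sequence needs $\Omega(\sigma\chi\log(1/\epsilon))$.

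## VII. Conclusion

We have determined, up to constant factors, the local worst-case complexity of momentum under the decentralized restart tests of [1], [2] for planar PGO. The averaging parameter and the stress both act as friction. The accelerated order $\sqrt\chi$ is attainable exactly when $\eta+\sigma=O(\chi^{-1/2})$.

These bounds do not contradict the convergence theorems or the experiments of [1], [2]. They concern the worst case, our constants are far from optimized, and constant-factor gains can matter in practice. The upper bound uses known bounds on $\chi$ and $\sigma$, and its neighborhood depends on the instance and the parameters. The term $\sigma\chi$ is proved only for momentum sequences. Since pooling the credits removes that term, a natural next question is whether exchanging credit between neighbors is enough.

## References

[1] T. Fan and T. Murphey, "Majorization minimization methods for distributed pose graph optimization with convergence guarantees," IROS, 2020. arXiv:2003.05353.

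[2] T. Fan and T. D. Murphey, "Majorization minimization methods for distributed pose graph optimization," *IEEE Trans. Robotics*, 2024. arXiv:2108.00083.

[3] T. Fan, J. Ortiz, M. Hsiao, M. Monge, J. Dong, T. Murphey, and M. Mukadam, "Decentralization and acceleration enables large-scale bundle adjustment," RSS, 2023. arXiv:2305.07026.

[4] Y. Tian, K. Khosoussi, D. M. Rosen, and J. P. How, "Distributed certifiably correct pose-graph optimization," *IEEE Trans. Robotics*, 2021.

[5] A. Sonawalla, Y. Tian, and J. P. How, "Overlapping domain decomposition for distributed pose graph optimization," arXiv:2603.03499, 2026.

[6] J. Shin, M. Ghaffari, and Y. Tian, "Distributed pose graph optimization via continuous Riemannian dynamics," arXiv:2605.11210, 2026.

[7] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[8] B. O'Donoghue and E. Candès, "Adaptive restart for accelerated gradient schemes," *Found. Comput. Math.*, 2015.

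[9] H. Zhang and W. W. Hager, "A nonmonotone line search technique and its application to unconstrained optimization," *SIAM J. Optim.*, 2004.

[10] A. Olshevsky and J. N. Tsitsiklis, "A lower bound for distributed averaging algorithms," arXiv:1003.5941, 2010.

[11] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," ICML, 2017.

[12] H. Attouch, J. Bolte, and B. F. Svaiter, "Convergence of descent methods for semi-algebraic and tame problems," *Math. Program.*, 2013.

[13] E. B. Davies, "Heat kernel bounds, conservation of probability and the Feller property," *J. Anal. Math.*, 1992.

[14] D. M. Rosen, L. Carlone, A. S. Bandeira, and J. J. Leonard, "SE-Sync: A certifiably correct algorithm for synchronization over the special Euclidean group," *Int. J. Robotics Research*, 2019.

[15] R. Salakhutdinov and S. Roweis, "Adaptive overrelaxed bound optimization methods," ICML, 2003.

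## Appendix A. Proof of Proposition 1

**Proof of (1).** For a measurement $e$ between $\alpha$ and $\beta$,

$$B_e^\alpha(X^{(j)})-P_e(X^{(j-1)})=\tfrac12\big(B_e^\alpha(X^{(j)})-B_e^\beta(X^{(j)})\big)+P_e(V^{(j)}).$$

Expanding the squares in (4) gives

$$U^{\alpha(j-1)}=\overline G^{\alpha(j)}-\overline G^{\alpha(j-1)}+K^{\alpha(j)}+\sum_{e\in\mathcal I^\alpha}J_e^{\alpha(j)}.$$

Sum over $j=1,\dots,k$ and use $K^{\alpha(0)}=0$.

**Proof of (2).** Let $r_j\triangleq c^{\alpha(j)}-U^{\alpha(j)}\ge0$ and $r_{-1}\triangleq0$. By (9), $c^{\alpha(j)}=(1-\eta)(r_{j-1}+K^{\alpha(j)})$. Hence

$$K^{\alpha(j)}-U^{\alpha(j)}=\eta K^{\alpha(j)}+r_j-(1-\eta)r_{j-1}\ge\eta K^{\alpha(j)}+r_j-r_{j-1}.$$

Sum over $j<k$.

**Proof of (3).** Sum part 1 over $\alpha$. The fluxes cancel, and $\sum_\alpha\overline G^{\alpha(k)}=F(X^{(k)})$. Now apply part 2 and (5). ∎

## Appendix B. Proof of Proposition 2

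Number the poses $0,\dots,3h$. Put $r_j\triangleq t_{j+1}-t_j-z_j$, so that $F=\sum_j(|z_{j+1}-z_j|^2+\frac12|r_j|^2)$ and $F^*=0$. The translational midpoints $p_j\triangleq\frac12(t_j+z_j+t_{j+1})$ satisfy $p_j-p_{j-1}=z_j+\frac12(r_j+r_{j-1})$.

For $0\le i<h$, let $\Delta_i\triangleq p_{i+2h}-2p_{i+h}+p_i$. It equals $\sum_{j=i+1}^{i+h}(z_{j+h}-z_j)$ plus a combination of $r_i,\dots,r_{i+2h}$ with coefficients in $[-1,1]$. By Cauchy–Schwarz,

$$|\Delta_i|^2\le(h^3+4h+2)F\le7h^3F.$$

Initially, $F\le3h\omega^2$ and $|\Delta_i|=|e^{\mathrm ih\omega}-1|^2/|e^{\mathrm i\omega}-1|\ge0.9h^2\omega$. If $X^{(k)}$ has accuracy $1/150$, then $|\Delta_i|\le0.4h^2\omega$ at $X^{(k)}$.

Each $\Delta_i$ has thus changed by at least $h^2\omega/2$, so the squared displacements of its three midpoints sum to at least $h^4\omega^2/24$. The $h$ triples are disjoint, and each midpoint appears twice in (5). Therefore $\frac12\|X^{(k)}-X^{(0)}\|_D^2\ge h^5\omega^2/12$.

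On the other hand, Proposition 1(3) gives

$$\frac\eta2\|X^{(k)}-X^{(0)}\|_D^2\le k\cdot\frac\eta2\sum_{j=1}^k\|V^{(j)}\|_D^2\le3kh\omega^2.$$

Hence $k\ge\eta h^4/36$. ∎

## Appendix C. Proof of Proposition 3

By (4), $G^\alpha(X^\alpha|X^{(j)}+Z)$ equals $G^\alpha(X^\alpha|X^{(j)})-\langle X^\alpha,Z\rangle_D$ up to a term independent of $X^\alpha$, where

$$\langle X^\alpha,Z\rangle_D=2\sum_{e\in\mathcal I^\alpha}\langle B_e^\alpha(X),P_e(Z)\rangle+\xi\langle X^\alpha,Z^\alpha\rangle.\tag{C.1}$$

Applying (11) to the subproblem (10), we obtain

$$U^{\alpha(j)}=\nu^\alpha\langle V^{\alpha(j+1)},Z\rangle_D-\tfrac12\|V^{\alpha(j+1)}\|^2_{\Gamma-\Lambda^{(j+1)}}.\tag{C.2}$$

Expand $\sum_\alpha\pi^\alpha(K^{\alpha(j)}-U^{\alpha(j)})$ using (5), (7), (C.1) and (C.2). The multiplier terms are those in (13). The terms $F^{\alpha\alpha}$ are nonnegative. The terms with $\xi$ at node $\alpha$ sum to $\pi^\alpha$ times

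$$\tfrac\xi2\|V^{\alpha(j)}\|^2+\tfrac\xi2\|V^{\alpha(j+1)}\|^2-\xi\nu^\alpha\gamma^\alpha\langle V^{\alpha(j+1)},V^{\alpha(j)}\rangle\ge0.$$

It remains to treat a measurement $e$ between $\alpha$ and $\beta$. Let $a,b$ be its ends $B_e^\alpha,B_e^\beta$ evaluated at $V^{(j)}$, and let $a',b'$ be the same ends at $V^{(j+1)}$. Put $W\triangleq\pi^\alpha+\pi^\beta$. The contribution of $e$ is

$$\frac W4\|a+b\|^2+\pi^\alpha\|a'\|^2+\pi^\beta\|b'\|^2-\big\langle\pi^\alpha\nu^\alpha a'+\pi^\beta\nu^\beta b',\ \gamma^\alpha a+\gamma^\beta b\big\rangle.$$

Since $\langle x,y\rangle\le\|x\|^2/W+W\|y\|^2/4$, this is at least $I_1+I_2$, where

$$I_1\triangleq\frac W4\big(\|a+b\|^2-\|\gamma^\alpha a+\gamma^\beta b\|^2\big),$$

$$I_2\triangleq\pi^\alpha\|a'\|^2+\pi^\beta\|b'\|^2-\frac1W\|\pi^\alpha\nu^\alpha a'+\pi^\beta\nu^\beta b'\|^2.$$

Both are concave in the coefficients, so it suffices to bound them for coefficients in $\{0,1\}$.

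Writing $2a=(a+b)+(a-b)$ gives $\|a\|^2\le\|a+b\|^2+\frac13\|a-b\|^2$, and likewise for $b$. Hence $I_1\ge-\frac W{12}\|a-b\|^2$.

If $\nu^\alpha=\nu^\beta\in\{0,1\}$, then $I_2\ge\frac{\pi^\alpha\pi^\beta}W\|a'-b'\|^2$. If $(\nu^\alpha,\nu^\beta)=(1,0)$, then

$$I_2=\frac{\pi^\alpha\pi^\beta}W\|a'\|^2+\pi^\beta\|b'\|^2\ge\frac{\pi^\alpha\pi^\beta}{W+\pi^\alpha}\|a'-b'\|^2,$$

and the remaining case is symmetric. Because $\pi^\alpha/W\in[\frac14,\frac34]$, we have $I_2\ge\frac{3W}{28}\|a'-b'\|^2$ in all cases.

Summing over $j=0,\dots,k-1$, with $V^{(0)}=0$ and $\frac3{28}-\frac1{12}=\frac1{42}$, proves (13). ∎

## Appendix D. Proof of Proposition 4

Multiplying all weights and $\xi$ by the same positive number preserves admissibility, momentum sequences, the condition number and the stress. We may therefore use the weights $w_i=e^{-i/L}$ and assume that $\xi$ is as small as we wish.

We first fix $L\ge6000$, $m$ and $s$. We then take $\xi\le e^{-N/L}$ small, and finally take $\phi$ and an amplitude $\omega\in(0,1/L]$ small. The constants in $O(\cdot)$ below depend only on $L$ and $m$. The constants $C_0,C_1$ are absolute. We only consider iterations $k\le mL^2$.

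**Step 1: Coordinates.** Put $u_i\triangleq t_i+\ell_iz_i/2$. Take the sum and difference of the two translation components of link $i$, each divided by $\sqrt2$. Its two rotation components agree up to a unit factor and can be merged. These isometries turn the link into a single measurement with ends

$$a_i(X)=\sqrt{w_i}\Big(2e^{\mathrm i\phi_i}z_i,\ \frac{\ell_iz_i}{\sqrt2},\ \sqrt2u_i\Big),\qquad b_i(X)=\sqrt{w_i}\Big(2z_{i+1},\ -\frac{\ell_{i+1}z_{i+1}}{\sqrt2},\ \sqrt2u_{i+1}\Big),$$

and midpoint $p_i\triangleq(a_i+b_i)/2$. Define

$$\rho_ie^{\mathrm i\psi_i}\triangleq4e^{\mathrm i\phi_i}+\frac{1-s^2}2,\qquad y_i\triangleq z_i\exp\Big(-\mathrm i\sum_{l<i}\psi_l\Big).$$

For small $\phi$ we have $4\le\rho_i\le9/2$. Put $q_i\triangleq4+\ell_i^2/2-\rho_i$ and $q_i'\triangleq4+\ell_{i+1}^2/2-\rho_i$, so that

$$q_i=(-1)^is+s^2+O(\phi^2),\qquad q_i'=(-1)^{i+1}s+s^2+O(\phi^2).\tag{D.1}$$

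Since $-\ell_i\ell_{i+1}=1-s^2$, any two complex configurations $X,\hat X$ satisfy

$$\begin{aligned}\langle a_i(X),a_i(\hat X)\rangle&=w_i\big[(\rho_i+q_i)\langle y_i,\hat y_i\rangle+2\langle u_i,\hat u_i\rangle\big],\\ \langle a_i(X),b_i(\hat X)\rangle&=w_i\big[\rho_i\langle y_i,\hat y_{i+1}\rangle+2\langle u_i,\hat u_{i+1}\rangle\big],\\ \langle b_i(X),b_i(\hat X)\rangle&=w_i\big[(\rho_i+q_i')\langle y_{i+1},\hat y_{i+1}\rangle+2\langle u_{i+1},\hat u_{i+1}\rangle\big].\end{aligned}\tag{D.2}$$

On $\mathcal X$, the cost of link $i$ is therefore a constant plus

$$g_i(X)\triangleq w_i\Big(\frac{\rho_i}2|y_i-y_{i+1}|^2+|u_i-u_{i+1}|^2\Big).$$

Thus $F-F^*=\sum_ig_i$, and the point $X^*$ with $y\equiv1$, $u\equiv0$ is a global minimizer.

Our initial guess is

$$u_i^{(0)}=0,\qquad y_i^{(0)}=\exp\big(\mathrm i\omega\min\{\max\{i,0\},L\}\big).\tag{D.3}$$

It tends to $X^*$ as $\omega\to0$, and $F(X^{(0)})-F^*\le\frac94L\omega^2$.

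**Step 2: The condition number and the stress.** Describe a tangent vector $V$ at $X^*$ by $x_i=(\vartheta_i,\dot u_i)$, where $\dot y_i=\mathrm i\vartheta_i$. The trace of the multiplier of pose $i$ is the derivative of $F$ under scaling of $z_i$. Hence (D.2) and (7) give

$$\|V\|_{\Lambda^*}^2=\sum_iw_i(q_i\vartheta_i^2+q_i'\vartheta_{i+1}^2),\qquad\|V\|_\Gamma^2\ge8\sum_iw_i(\vartheta_i^2+\vartheta_{i+1}^2).$$

So the stress is at most $(s+s^2)/8+O(\phi^2)$, and $\Gamma-\Lambda^*$ is positive definite on $\mathcal T$. The formula for $g_i$ gives $\|V\|_H^2\ge2\sum_iw_i|x_{i+1}-x_i|^2$. Constant $x$ corresponds to a rigid motion, so $X^*$ is nondegenerate.

After subtracting a rigid motion, we have $x_{-N}=0$. Then

$$\sqrt{w_i}\,|x_i|\le\sum_{l<i}e^{-(i-l)/(2L)}\sqrt{w_l}\,|x_{l+1}-x_l|.$$

The kernel sums to at most $2L$. Young's convolution inequality yields

$$\sum_iw_i|x_i|^2\le4L^2\sum_iw_i|x_{i+1}-x_i|^2.$$

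Since $\xi\le\min_iw_i$, the quantity $\|V\|_{H+D}^2$ is at most an absolute constant times $\sum_iw_i|x_i|^2$. By the Courant–Fischer theorem, the condition number is at most $C_0L^2$.

**Step 3: A weighted energy balance.** Put $\pi_i\triangleq e^{2\max\{i,0\}/L}$ and $\bar\pi_i\triangleq(\pi_i+\pi_{i+1})/2$. Then

$$0\le\pi_{i+1}-\pi_i\le\frac2L\bar\pi_i,\qquad\bar\pi_iw_i\ge e^{|i|/L}.$$

For an admissible sequence starting at (D.3), define

$$E_k\triangleq\sum_i\bar\pi_ig_i(X^{(k)}),\qquad K_k\triangleq\sum_i\pi_iK^{i(k)},\qquad S_k\triangleq\sum_i\pi_iS^{i(k)}.$$

We have $L\omega^2\le E_0\le17L\omega^2$ and $K_k\ge2\sum_i\bar\pi_i\|p_i(V^{(k)})\|^2$. Proposition 1(1) gives

$$E_k+K_k+S_k\le E_0+\sum_{j=1}^k\Phi_j,\qquad\Phi_j\triangleq\frac2L\sum_i\bar\pi_i|J_i^{(j)}|,\tag{D.4}$$

where $J_i^{(j)}\triangleq\langle a_i(X^{(j)})-b_i(X^{(j)}),\,p_i(V^{(j)})\rangle$.

At iteration $j$, write $y_i,u_i$ for the current values and $v_i,\dot u_i$ for their latest increments. Since $|y_i|=|y_i-v_i|=1$, we have $\langle y_i,v_i\rangle=|v_i|^2/2$. Then (D.2) yields

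$$\frac{J_i^{(j)}}{w_i}=\frac{\rho_i}2\langle y_i-y_{i+1},v_i+v_{i+1}\rangle+\frac{q_i|v_i|^2-q_i'|v_{i+1}|^2}4+\langle u_i-u_{i+1},\dot u_i+\dot u_{i+1}\rangle,\tag{D.5}$$

$$\frac{\|p_i(V^{(j)})\|^2}{w_i}=\frac{\rho_i}4|v_i+v_{i+1}|^2+\frac{q_i|v_i|^2+q_i'|v_{i+1}|^2}4+\frac12|\dot u_i+\dot u_{i+1}|^2.\tag{D.6}$$

Put $\bar y_i\triangleq(y_i+y_{i+1})/2$, where the bar now denotes this average, and put

$$Q_j\triangleq\sum_ie^{|i|/L}\big|\bar y_i^{(j)}-\bar y_i^{(j-1)}\big|^2.$$

We claim that, for an absolute constant $C_1\ge1$,

$$\sum_{j=1}^kQ_j\le\frac{C_1}\delta\exp\Big(\frac{C_1k}{\delta L^2}\Big)L\omega^2\tag{D.7}$$

in each of the following cases:

- (a) $s=0$ and $\delta=1/L$;
- (b) $s=0$ and $\delta=\eta\ge4/L$;
- (c) $\delta=s\ge1/L$, and the sequence is a momentum sequence.

We will use the discrete Gronwall inequality. If nonnegative numbers satisfy $x_k\le x+r\sum_{j=1}^kx_j$ with $0\le r\le1/2$, then $x_k\le x(1-r)^{-k}\le xe^{2rk}$.

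**Step 4: Cases (a) and (b).** For $s=0$ we have $q_i=q_i'=9/2-\rho_i\ge0$. Thus (D.6) gives $Q_j\le K_j$, and (D.5) gives $|J_i^{(j)}|\le\sqrt{2g_i}\,\|p_i\|+\|p_i\|^2$. It follows that

$$\Phi_j\le\frac2L\sqrt{E_jK_j}+\frac1LK_j.$$

In case (a), use $\Phi_j\le\frac2L(E_j+K_j)$ and $S_k\ge0$ in (D.4). Gronwall's inequality gives $K_k\le e^{4k/L}E_0$. Hence $\sum_{j\le k}K_j\le ke^{4k/L}E_0\le Le^{5k/L}E_0$.

In case (b), use $\Phi_j\le\frac4{\eta L^2}E_j+\frac\eta2K_j$. Proposition 1(2) gives $K_k+S_k\ge\eta\sum_{j\le k}K_j$, so

$$E_k+\frac\eta2\sum_{j=1}^kK_j\le E_0+\frac4{\eta L^2}\sum_{j=1}^kE_j.$$

Hence $\sum_{j\le k}K_j\le\frac2\eta e^{8k/(\eta L^2)}E_0$. This proves (D.7) in both cases.

**Step 5: Case (c).** We begin with three estimates that hold for all $j\le mL^2$.

*The steps are small.* By Proposition 1(3), $g_i(X^{(j)})$ and $\|p_i(V^{(j)})\|^2$ are $O(\omega^2)$. Writing $\dot z_i$ for the increment of $z_i$, we deduce that

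$$e^{\mathrm i\psi_i}\dot z_i-\dot z_{i+1},\qquad e^{\mathrm i\phi_i}\dot z_i+\dot z_{i+1},\qquad\dot u_i\pm\dot u_{i+1}$$

are all $O(\omega)$. Hence $\|V^{(j)}\|=O(\omega)$. Every extrapolated point $Y$ used to compute $X^{(j)}$ therefore satisfies $\|X^{(j)}-Y\|=O(\omega)$.

*The points $u_i$ hardly move.* Stationarity of $G^i(\cdot|Y)$ in $t_i$ says that $u_i^{(j)}$ is a convex combination of $u_{i-1}(Y),u_i(Y),u_{i+1}(Y)$, plus $O(\xi\omega)$. Moreover, $|u_l(Y)|\le2|u_l^{(j-1)}|+|u_l^{(j-2)}|$, where $u^{(-1)}=u^{(0)}=0$. Induction gives $u^{(j)}=O(\xi\omega)$. The last term of (D.5) thus contributes $O(\xi^2\omega^2)$ to $\sum_j\Phi_j$. This is at most $E_0$ for small $\xi$.

*The multipliers alternate in sign.* By (6), $\nabla G(X^{(j)}|Y)=\nabla F(X^{(j)})+O(\omega)$. Let $\lambda_i^{(j)}$ be the trace of the multiplier of pose $i$, and let $d_i$ be the total weight of the links at $i$. Differentiating under scaling of $z_i$, and using (D.1) and (D.2), gives

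$$\lambda_i^{(j)}=d_i\big((-1)^is+s^2\big)+O(\omega+\phi^2).$$

For small $\omega$ and $\phi$, we obtain $\lambda_i^{(j)}\le1.1sd_i$ for even $i$ and $\lambda_i^{(j)}\le-0.9sd_i$ for odd $i$. In the plane, $\|V^{i(j)}\|^2_{\Lambda^{(j)}}=\lambda_i^{(j)}|v_i|^2$.

Now apply Proposition 3 with $\hat\pi_i\triangleq\pi_i$ for odd $i$ and $\hat\pi_i\triangleq\pi_i/2$ for even $i$. On each link, the ratio of the odd weight to the even weight lies in $[3/2,3]$. With $W_i\triangleq\hat\pi_i+\hat\pi_{i+1}\ge\bar\pi_i$, the odd weight is at least $0.6W_i$ and the even weight is at most $0.4W_i$.

Let $x_o$ and $x_e$ be the values of $|v|$ at the odd and even ends of the link. The first components of $a_i$ and $b_i$ show that $\|a_i(V^{(j)})-b_i(V^{(j)})\|^2\ge4w_i(x_o-x_e)^2$. The contribution of link $i$ to (13) is therefore at least

$$w_iW_i\Big[\frac2{21}(x_o-x_e)^2+\frac s2\big(0.54x_o^2-0.44x_e^2\big)\Big]\ge\frac s{80}w_iW_i(x_o^2+x_e^2).$$

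Here we used $s\le1/100$ and the inequality

$$0.54x_o^2-0.44x_e^2\ge\tfrac1{40}(x_o^2+x_e^2)-5(x_o-x_e)^2,$$

which holds because $5.515\cdot4.535>25$.

Put $T_j\triangleq\sum_i\bar\pi_iw_i(|v_i|^2+|v_{i+1}|^2)\ge Q_j$. Every $S^{i(k)}$ is nonnegative by Proposition 1(2), whatever the value of $\eta$. Hence

$$S_k\ge\sum_i\hat\pi_iS^{i(k)}\ge\frac s{80}\sum_{j=1}^kT_j.\tag{D.8}$$

Since $|q_i|,|q_i'|\le2s$, the first two terms of (D.5) contribute to $\Phi_j$ at most

$$\frac6L\sqrt{E_jT_j}+\frac sLT_j\le\frac{2880}{sL^2}E_j+\frac s{160}T_j.$$

Substituting these estimates into (D.4) gives

$$E_k+\frac s{160}\sum_{j=1}^kT_j\le2E_0+\frac{2880}{sL^2}\sum_{j=1}^kE_j.\tag{D.9}$$

As $sL^2\ge L\ge6000$, Gronwall's inequality applies and proves (D.7).

**Step 6: From slow movement to slow convergence.** Suppose that

$$k\le\frac{m\,\delta L^2}{64C_1},\tag{D.10}$$

and put $\theta\triangleq C_1k/(\delta L^2)\le m/64$. By Cauchy–Schwarz and (D.7),

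$$\sum_ie^{|i|/L}\big|\bar y_i^{(k)}-\bar y_i^{(0)}\big|^2\le k\sum_{j=1}^kQ_j\le\theta e^\theta L^3\omega^2\le\frac{e^mL^3\omega^2}{64}.$$

The outermost $L$ links on either side have $|i|\ge mL$. Among them there are thus a link $i_-$ on the left and a link $i_+$ on the right at which $\bar y$ has moved by at most $L\omega/8$.

Initially, $|\bar y_{i_+}-\bar y_{i_-}|=|e^{\mathrm iL\omega}-1|\ge L\omega/2$. Hence $\sum_i|y_{i+1}^{(k)}-y_i^{(k)}|\ge L\omega/4$. Since $\sum_i1/w_i\le Le^{m+1}$ and $\rho_i\ge4$, Cauchy–Schwarz gives

$$F(X^{(k)})-F^*\ge\frac{2(L\omega/4)^2}{Le^{m+1}}\ge\frac{e^{-m-1}}{18}\big(F(X^{(0)})-F^*\big)>e^{-m-4}\big(F(X^{(0)})-F^*\big).$$

Choose $m\triangleq\lfloor\ln(1/\epsilon)\rfloor-4$, which is at least $\max\{1,\frac16\ln(1/\epsilon)\}$. Choose $L\triangleq\lfloor\sqrt{\chi/C_0}\rfloor$ and $\chi_0\triangleq6000^2C_0$. Then no iterate satisfying (D.10) has accuracy $\epsilon$.

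**Proof of (1).** Take $s=\phi=0$, which makes the instance noise-free. Use case (b) if $\eta\ge4/L$, and case (a) otherwise. In either case $\delta\ge(\eta+1/L)/5$, and (D.10) gives the bound.

**Proof of (2).** If $\sigma/100\ge1/L$, take $s=\sigma/100$ and $\phi=0$, and use case (c). Otherwise the first instance already gives the bound, by case (a).

**Proof of (3).** Steps 1–6 hold for all sufficiently small $\phi$ and $\omega$, so we may take $\phi>0$. The rotation measurements in (14) are mutually consistent. The chordal initialization of [1, Section VII] therefore has $z_{i+1}=e^{\mathrm i\phi_i}z_i$. Its translations minimize $F$ for these rotations, so $u$ is constant.

Up to a rigid motion, this is (D.3) with $\omega=\phi-\psi_0\in(0,\phi)$. Rigid motions preserve $F$, admissibility and momentum sequences. ∎

*Remark.* On single-pose nodes, the fallback step of AMM-PGO$^\#$ solves (10) with $\xi$ replaced by some $\zeta\ge\xi$. Scale the weights so that $\zeta$ is also small. The bound $\|V^{(j)}\|=O(\omega)$ uses only admissibility and is unchanged. Such a step then adds $O(\zeta\omega)$ to the stationarity conditions in Step 5, and $O(\zeta\omega^2)$ to (C.2) and (D.8). For small $\zeta$, the total error is still at most $E_0$. Hence (D.9) and the lower bound remain valid.

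## Appendix E. Proof of Proposition 5

Put $\gamma\triangleq1-\delta$. The function $G(\cdot|X^*)$ has a critical point at $X^*$ with positive definite Riemannian Hessian $H+D$. By the implicit function theorem, for $Y$ near $X^*$ the function $G(\cdot|Y)$ has a unique critical point near $X^*$. This point is a local minimizer and depends smoothly on $Y$. Since $G$ is separable, it is the point that Algorithm 1 computes. Thus $X^{(1)},\dots,X^{(k)}$ are smooth functions of $X^{(0)}$ near $X^*$.

**Proof of (1).** Linearize the iteration at $X^*$, and diagonalize $H$ relative to $H+D$ on $\mathcal T$. A mode with eigenvalue $\mu$ obeys

$$x_{j+1}=(1-\mu)(x_j+\gamma v_j),\qquad v_j\triangleq x_j-x_{j-1},\quad v_0=0.$$

Modes with $\mu=0$ do not contribute to $\|\cdot\|_H^2$, and modes with $\mu=1$ vanish after one step. For the others, put $h\triangleq\mu/(1-\mu)\ge1/\chi$, so that $v_{j+1}=\gamma v_j-hx_{j+1}$. The energy $E_j\triangleq hx_j^2+v_j^2$ satisfies

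$$E_j-E_{j+1}=v_j^2-2\gamma v_jv_{j+1}+(1+h)v_{j+1}^2\ge\delta(v_j^2+v_{j+1}^2).\tag{E.1}$$

We also have

$$hx_j^2=\gamma(x_{j-1}v_{j-1}-x_jv_j)-\delta x_jv_j+\gamma v_jv_{j-1}.$$

Sum this identity over $j=1,\dots,r$. Using $|x_jv_j|\le E_j/(2\sqrt h)$, the inequality $x_jv_j\ge(x_j^2-x_{j-1}^2)/2$ and (E.1), we obtain

$$rE_r\le\sum_{j=1}^rE_j\le\Big(\frac1{\sqrt h}+\frac\delta{2h}+\frac3{2\delta}\Big)E_0\le3\delta\chi E_0.$$

The last step uses $\delta^2\chi\ge1$. This estimate does not need $v_0=0$, so the energy is at least halved every $\lceil6\delta\chi\rceil$ iterations. Since $E_0=hx_0^2$, the linearized iteration multiplies $\|\cdot\|_H^2$ by at most $\epsilon/2$ in $k$ steps.

Now restrict $X^{(0)}$ to a submanifold through $X^*$ whose tangent space complements the rigid motions. On that tangent space $H$ is positive definite, so Taylor's theorem gives (12) near $X^*$. The iteration commutes with rigid motions, which extends (12) to a full neighborhood.

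**Proof of (2).** Choose $\sigma'<1$, strictly larger than the stress of $X^*$, such that

$$\gamma^2\le(1-\eta)(1-\sigma').\tag{E.2}$$

This is possible because either $\gamma=0$, or $\gamma^2\le\gamma<1-\eta-\sigma\le(1-\eta)(1-\sigma)$.

As $X^{(0)}\to X^*$, the multipliers $\Lambda^{(j)}$ tend to $\Lambda^*$, and the directions of the nonzero chords $V^{\alpha(j)}$ approach $\mathcal T$. Since $\Gamma\succ0$, in a small neighborhood we have

$$\|V^{\alpha(j)}\|^2_{\Lambda^{(j)}}\le\sigma'\|V^{\alpha(j)}\|_\Gamma^2,\qquad1\le j\le k.$$

Let $x\ge0$ be given by $x^2=\frac12\|V^{\alpha(j+1)}\|_\Gamma^2$. By (C.1), (C.2), (7) and Cauchy–Schwarz,

$$U^{\alpha(j)}\le2\gamma x\sqrt{K^{\alpha(j)}}-(1-\sigma')x^2\le\frac{\gamma^2}{1-\sigma'}K^{\alpha(j)}\le(1-\eta)K^{\alpha(j)}.$$

If $j=0$ or the previous test was passed, (9) gives $c^{\alpha(j)}\ge(1-\eta)K^{\alpha(j)}$. By induction, every test is passed.

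**Proof of (3).** With this $\delta$, we can choose $\sigma'\in(0,1)$ small enough that (E.2) holds. On $\mathcal T$, the form $\Gamma-\Lambda^*-(1-\sigma')D=H+\sigma'D$ is positive definite. As in part 2, in a small neighborhood we have

$$\|V^{(j)}\|^2_{\Gamma-\Lambda^{(j)}}\ge(1-\sigma')\|V^{(j)}\|_D^2,\qquad1\le j\le k.$$

Summing (C.2) over the nodes gives

$$\sum_\alpha U^{\alpha(j)}\le\gamma\langle V^{(j+1)},V^{(j)}\rangle_D-\frac{1-\sigma'}2\|V^{(j+1)}\|_D^2\le(1-\eta)\sum_\alpha K^{\alpha(j)}.$$

The same induction, applied to $\sum_\alpha c^{\alpha(j)}$, shows that the pooled test is passed. ∎
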